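# Deflection Probability of a NoC Sink under Heavy Traffic: A Buffer Threshold for Long Fixed-Latency Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Industrial networks-on-chip (NoCs) deflect a packet that finds a full ingress buffer, and the packet returns after a fixed latency. Analytical models of these NoCs take the deflection probability as an input. This paper determines the buffer size at which that probability changes from nearly one to nearly zero. We consider a single sink with deterministic service, independent light-tailed bursts, utilization $1-\varepsilon$, and no link contention. Fix $\gamma>0$ and let $\varepsilon\to0$. If the buffer holds at most $\exp((\log 1/\varepsilon)^{1/2-\gamma})$ packets, the deflection probability tends to one for every loop latency. If it holds at least $\exp((\log 1/\varepsilon)^{1/2+\gamma})$ packets and the loop latency is at least $\varepsilon^{-5}$, the probability tends to zero. In contrast, treating the returning packets as an independent stream predicts that any superlogarithmic buffer suffices. The proof estimates the longest step of an optimal monotone path in two-dimensional noise.

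## 1 Introduction

Deflection lets a NoC keep waiting packets on its links and use small ingress buffers. In the priority-aware designs studied by Mandal et al. [1], a rejected packet circles its row or column and then tries again. Their latency model takes the deflection probability $p_d$ from simulation, and they leave its analytical modeling open. Hence, the model cannot answer the underlying design question: *how large must the ingress buffer be for deflections to be rare?*

The usual way to close such a model is to replace the returning packets by an independent stream of the same rate. For a sink at utilization $1-\varepsilon$, this predicts that a buffer of order $\log(1/\varepsilon)$ meets any fixed target for $p_d$. The approximation looks safest on a long loop, since the buffer has time to forget its state. However, a loop preserves the spacing of its packets. Clusters and gaps return intact, and the sink reshapes them on every lap.

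This paper analyzes that feedback without an independence approximation, for one sink without link contention. *The main contributions are:*

- A lower bound showing that $p_d\to1$ for every loop latency when the buffer is below $\exp((\log 1/\varepsilon)^{1/2-\gamma})$. In particular, no polylogarithmic buffer suffices.
- An upper bound with the same exponent $1/2$ for loop latencies of at least $\varepsilon^{-5}$.
- Upper and lower bounds on the longest step of the optimal path in the upright matching problem, from which both results follow.

Section 2 reviews earlier work, and Section 3 states the model and the results. Section 4 contains the proofs. Section 5 compares the results with the independence approximation, and Section 6 concludes.

## 2 Related Work

Latency models for priority-aware NoCs were developed in [2, 3] and extended to a given deflection probability in [1]. For slotted rings, Coffman, Kahale and Leighton bound the mean injection delay [4], and Storm et al. determine the stability region [5]. In both works, packets leave the ring independently of congestion at their destinations.

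A sink with deflection is a retrial queue. The classical theory mostly assumes exponential retrial times [8]. Its standard approximations treat retrials as a Poisson stream [6] or assume that they see time averages [7]. Lakatos analyzes fixed retrial times when customers must be served in arrival order [9]. Here, any returning packet may take a free place.

Optimal monotone paths describe queues in series [10], bin packing and upright matching [11, 12], and linear probing with deletions [13, 14]. The last two settings have a characteristic factor $\log^{3/4}$ in the optimal value. Our path identity is analogous to the crossing-number formula of [13, 14], and our rectangle decomposition comes from [13]. These works estimate the *value* of the optimal path. The buffer threshold depends on its *longest step*.

The closest regularity results concern curves with a quadratic energy in a random potential [15, 16, 17]. In particular, Otto, Palmieri and Wagner prove polylogarithmic slope bounds in a Brownian potential [16]. We use the idea from this literature of playing concentration and localization against each other. For monotone paths, slope changes accumulate multiplicatively, and we need a lower bound as well as an upper bound. To our knowledge, neither the resulting estimate nor the buffer threshold appears in earlier work.

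## 3 Background and Overview

### 3.1 Assumptions and Notations

**Architecture:** The sink consumes one packet per step and buffers up to $K\ge1$ packets. A packet that does not fit returns exactly $L\ge1$ steps later. Any number of packets may reach the sink in one step, which idealizes a sink that is slow relative to its links. We do not model link arbitration or buffer reservations.

Let $A_t$ be the number of new packets in step $t$, and put $\xi_t=A_t-1$. The occupancy $Z_t$, the number of deflections $d_t$, and the idle indicator $\iota_t$ are given by

$$Y_t=Z_{t-1}+\xi_t+d_{t-L},\quad Z_t=\min(K,Y_t^+),\quad d_t=(Y_t-K)^+,\quad \iota_t=(-Y_t)^+. \tag{1}$$

In terms of the free space $J_t=K-Z_t$,

$$J_t=\min\{K,(J_{t-1}-\xi_t-d_{t-L})^+\},\qquad d_t=(\xi_t+d_{t-L}-J_{t-1})^+. \tag{2}$$

**Traffic:** The $A_t$ are i.i.d. nonnegative integers. For a fixed $\alpha>0$, we assume

$$\mathbb EA_t=1-\varepsilon,\qquad \sigma^2:=\operatorname{Var}A_t\ge\alpha,\qquad \mathbb Ee^{\alpha A_t}\le1/\alpha .$$

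This includes the generalized geometric traffic of [1] with a fixed positive burst probability. Positive constants $c,C$ depend only on $\alpha$ and may change between lines. Throughout, $\varepsilon$ is sufficiently small.

| Symbol | Meaning |
|---|---|
| $K,\ L$ | Buffer size and loop latency |
| $\nu$ | $\log(1/\varepsilon)$ |
| $u$ | Stationary deflection rate $\mathbb Ed_t$ |
| $p_d$ | Fraction of attempts that are deflected, $u/(1-\varepsilon+u)$ |

**Tools:** We use the following published results.

**(T1) Gaussian inequalities [18].** Let $F$ be the maximum of a continuous centered Gaussian process on a compact set, with variances at most $v$. Then $\operatorname{Var}F\le v$. Each one-sided deviation by more than $z\sqrt v$ from the mean or the median has probability at most $e^{-z^2/2}$.

Next, let $\mathcal A$ be an event of probability at least $1/2$ for independent Brownian motions $(B_i)$. Except with probability $e^{-r^2/2}$, one can write $B_i(y)=B_i^\circ(y)+\int_0^y\zeta_i$ with $B^\circ\in\mathcal A$ and $\sum_i\int\zeta_i^2\le r^2$.

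**(T2) Strong approximation [19, 20].** Consider a random walk whose steps $X$ are i.i.d. and centered, have variance one, and satisfy $\mathbb Ee^{|X|/C_0}\le2$. It can be coupled with a Brownian motion so that their maximal distance $V$ up to time $\ell\ge2$ satisfies $\mathbb Ee^{cV}\le\ell^C$. Here $c,C$ depend only on $C_0$.

**(T3) Path surplus [14, Section 3]; see also [11, 12].** Place independent unit-intensity Poisson processes of blue and red points in $[0,h]^2$. Maximize, over monotone paths from $(0,0)$ to $(h,h)$, the number of blue points minus the number of red points below the path. The maximum has mean $\Theta(h\log^{3/4}h)$.

### 3.2 Overview of the Results and the Approach

**Theorem 1.** *Under the assumptions of Section 3.1, there are $c,C>0$ such that, with*

$$K_-=\exp\big(c\sqrt\nu/\log^2\nu\big),\qquad K_+=\exp\big(C\sqrt\nu\,\log^{1/3}\nu\big),$$

*the following hold for $1\le K\le\varepsilon^{-1/4}$.*

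*(a) For every $L\ge1$, we have $u\ge\min\{c\nu^{1/4},\,K_-/K\}$.*

*(b) If $L\ge\varepsilon^{-5}$ and $K\ge K_+$, then $u\le K_+/K$.*

Thus $p_d=K^{-1}\exp(\nu^{1/2+o(1)})$ throughout the range of part (b).

**Corollary 2.** *Fix $\gamma>0$, and let $K$ and $L$ vary as $\varepsilon\to0$.*

- *If $K\le\exp(\nu^{1/2-\gamma})$ or $K+L=o(1/\varepsilon)$, then $p_d\to1$.*
- *If $K\ge\exp(\nu^{1/2+\gamma})$ and $\max(K,L)\ge\varepsilon^{-5}$, then $p_d\to0$.*

The idea is as follows. Go back to the last time the buffer was full, go back one lap, and repeat. This produces an optimal monotone path in the arrival noise. Up to logarithms, its mean step is $u^{-2}$, and a buffer of size $K$ can cover a step of length $K^2$ without idling. At each of about $\nu$ dyadic scales, the path divides its width unevenly, by a relative amount of about $\nu^{-1/2}$. Following the wider part at every scale gains a factor of about $e^{\sqrt\nu}$.

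## 4 Methodology

Section 4.1 relates the queue to optimal paths. Sections 4.2–4.4 analyze these paths. Sections 4.5 and 4.6 return to the queue and prove Theorem 1.

### 4.1 From the Queue to a Monotone Path

**Lemma 3.** *The system has a unique stationary law, and it satisfies:*

1. *$\mathbb P(d_t>x)\le e^{-c\varepsilon x}$ and $\mathbb E\iota_t=\varepsilon$.*
2. *The rate $u$ is nonincreasing in $K$.*
3. *$K+uL\ge c/\varepsilon$.*
4. *If $L\le K$, then $u\le C\varepsilon^{-1}e^{-c\varepsilon K}$.*

*Proof.* We have $d_t\le(d_{t-L}+\xi_t)^+$ and $\mathbb Ee^{c\varepsilon\xi_t}\le1$. Starting from the empty state, the exponential maximal inequality gives the tail bound at all times. The empty state is aperiodic and reachable from every state. Hence the chain converges to a unique stationary law, and the means converge too.

The number of packets $N_t=Z_t+\sum_{t-L<s\le t}d_s$ satisfies

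$$N_t-N_{t-1}=\xi_t+\iota_t. \tag{3}$$

This gives $\mathbb E\iota_t=\varepsilon$. By induction in (2), increasing $K$ increases $J_t$ and decreases $d_t$, which proves item 2.

By (3), $N_t$ dominates the queue $Q_t=(Q_{t-1}+\xi_t)^+$. Its stationary mean is $(\sigma^2-\varepsilon+\varepsilon^2)/(2\varepsilon)$, which proves item 3. If $L\le K$, the sink cannot idle within $L$ steps after a deflection. Then $N_t$ obeys the recursion of $Q_t$, and item 4 follows from $d_t\le(N_t-K)^+$. ∎

Fix a time $t$. Let *row* $i\ge1$ and *position* $y\ge0$ represent the time $t_{i,y}=t-(i-1)L-y$. Define

$$J_i(y)=J_{t_{i,y}},\qquad D_i(y)=\sum_{0\le v<y}d_{t_{i,v}},\qquad X_i(y)=-\sum_{0\le v<y}\xi_{t_{i,v}} .$$

The *trace* from $t$ is the sequence $x_0=0$, $x_i=\min\{y\ge x_{i-1}:J_i(y)=0\}$. Its steps $x_i-x_{i-1}$ are called *gaps*.

**Lemma 4.** *Suppose the sink does not idle at any $t_{i,v}$ with $r<i\le s$ and $v<b$. For integers $0\le a\le x'_{r+1}\le\dots\le x'_s\le b$,*

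$$\sum_{r<i\le s}X_i(x_i')\le\sum_{r<i\le s}J_i(0)+D_{s+1}(b)-D_{r+1}(a). \tag{4}$$

*The trace attains equality when $a=x_r$ and $b=x_s$.*

*Proof.* Conservation of packets gives

$$X_i(y)=J_i(0)-J_i(y)+D_{i+1}(y)-D_i(y).$$

Sum this at $y=x_i'$, and put $x'_r=a$. The terms $J_i(x_i')$ and $D_i(x_i')-D_i(x_{i-1}')$ are nonnegative, which gives (4). Both vanish on the trace, since deflections occur only when $J=0$. ∎

### 4.2 Replacing the Traffic by Brownian Motion

In Sections 4.2–4.4, $n$ is a sufficiently large integer. A *box* $R=(r,r+h]\times[a,b]$ has $h$ rows, width $w=b-a$, and area $|R|=wh$. A *path* in it is a sequence $a\le x_{r+1}\le\dots\le x_{r+h}\le b$. The box has *level* $k$ if $h=2^k$. It is *dyadic* if, in addition, $h$ divides $r$.

**Lemma 5.** *Let $X_1,\dots,X_{2^n}$ be walks on $\{0,\dots,2^n\}$ whose increments are all independent and centered. Each statement below holds with probability at least $1-2^{-3n}$, simultaneously for all boxes with integer endpoints.*

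*(a) If every increment $X$ has $\mathbb Ee^{|X|/\sqrt n}\le2$, then every integer path satisfies*

$$\Big|\sum_i\big(X_i(x_i)-X_i(a)\big)\Big|\le n^3\sqrt{wh}.$$

*(b) If the increments are as in (T2), the walks can be coupled with independent Brownian motions $B_i$ as follows. Put $\Delta_i(y)=X_i(\lfloor y\rfloor)-B_i(y)$. Whenever $w\ge h\ge n^7$, any two real paths satisfy*

$$\Big|\sum_i\big(\Delta_i(x_i)-\Delta_i(x_i')\big)\Big|\le Ch\log(nw/h)+\sqrt{wh}/n .$$

*Proof.* (a) By Bernstein's inequality and a union bound, every rectangle of $v$ increments has sum at most $Cn^{3/2}\sqrt v$ in absolute value, except with probability $2^{-4n}$.

The sum in (a) runs over the region $\{(i,y):a<y\le x_i\}$. Choose a middle row $i^*$ and remove the rectangle with rows $i\ge i^*$ and columns $(a,x_{i^*}]$. Two regions of the same kind remain, each with at most half as many rows. The recursion ends within $n+1$ rounds. The rectangles of one round have disjoint rows and disjoint columns. By Cauchy–Schwarz, the square roots of their areas sum to at most $\sqrt{wh}$. This proves (a).

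(b) Cut each row into segments of length $\ell=n^{10}$, and apply (T2) independently on each. The maximal error $V_{ij}$ accumulated within segment $j$ of row $i$ satisfies $\mathbb Ee^{cV_{ij}}\le n^C$.

The errors over whole segments are independent and centered, and they satisfy the hypothesis of (a). Their contribution is therefore at most $2n^3\sqrt{h(w/\ell+1)}\le\sqrt{wh}/n+h$.

The remaining error along a path is at most $\sum_iV_{i,\lfloor x_i/\ell\rfloor}$. A box admits at most $\binom{w+h}{h}\le(2ew/h)^h$ index sequences. Chernoff's bound and a union bound over sequences and boxes make all these sums at most $Ch\log(nw/h)$, except with probability $2^{-4n}$. ∎

By Brownian scaling, a box of level $k$ satisfies $\mathbb E\max_x\sum_iB_i(x_i)=\phi_k\sqrt{|R|}$, where $\phi_k$ depends only on $k$.

**Lemma 6.** *The sequence $\phi_k$ is nondecreasing, and $\phi_k=\Theta((k+1)^{3/4})$.*

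*Proof.* Joining optimal paths in the two diagonal quarters of a box gives $\phi_k\ge\phi_{k-1}$. Also, $\phi_0>0$.

Take $h=2^k$ in (T3). Rounding a monotone path to the lattice affects only the points in a monotone chain of at most $2h$ unit cells. There are at most $4^h$ chains, so the expected maximal error is $O(h)$. The lattice problem is a maximum of $\sum_iX_i(x_i)$, where the increments are differences of Poisson variables.

Normalize their variance and apply Lemma 5(b) with $n=k$. This changes the maximum by $O(h\log k)$. Both maxima have second moment $O(h^3)$, so the exceptional event contributes $O(1)$. Hence $h\phi_k=\Theta(hk^{3/4})$. ∎

### 4.3 Localization in One Box

The *chord* of $R$ is the path $\bar x_i=a+(i-r)w/h$. For a box of level $k$ and positive width, define

$$f_R(x)=\frac{\sum_i(B_i(x_i)-B_i(\bar x_i))}{\sqrt{|R|}},\qquad \omega_R(x)=\frac{\sum_i|x_i-\bar x_i|}{|R|},\qquad \tau_R(x)=\Big|\frac{x_{r+h/2}-a}{w}-\frac12\Big|,$$

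with $\tau_R=0$ at level zero. Note that $\operatorname{Var}f_R(x)=\omega_R(x)\le1$. Set

$$\Lambda=\log n,\qquad z=\sqrt{200\Lambda},\qquad \delta=n^{-10},\qquad\theta=n^{1/4}\Lambda^{1/3},$$

$$\eta_k=C_1\Big(\frac{z^2}\theta+\frac{\theta^2}{(k+10)^{3/4}}\Big),$$

where $C_1$ is a large absolute constant. Then $e^{-z^2/2}=n^{-100}$, the sequence $\eta_k$ decreases, and

$$\eta_k\ge n^{-1/4},\qquad\sum_{k\le n}\eta_k\le Cn^{3/4}\Lambda^{2/3}. \tag{5}$$

**Lemma 7.** *In a fixed box of level $k\le n$, each statement holds with probability at least $1-n^{-40}$.*

*(i) Every path satisfies $f+\theta(\omega+\tau)\le\phi_k+\eta_k$.*

*(ii) Some path satisfies $f\ge\phi_k-6\eta_k$ and $\omega\le6\eta_k/\theta$.*

*Proof.* We prove (i) by induction. Level zero follows from (T1), since $\eta_0\ge z+\theta$.

First consider a box of level $k-1$. Let $F_j$ be the maximum of $f$ over the paths with $j/n\le\omega\le(j+1)/n$, when such paths exist. Its mean is at most $\phi_{k-1}$. By induction, its median is at most $\phi_{k-1}+\eta_{k-1}-\theta j/n$. Apply (T1) to the smaller bound, and use $\min(0,v)\le\frac78v$. Except with probability $n^{-99}$, all $j$ satisfy

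$$F_j\le\phi_{k-1}+\tfrac78(\eta_{k-1}-\theta j/n)+z\sqrt{(j+1)/n}.$$

Since $z\sqrt v\le\theta v/8+2z^2/\theta$, every path then satisfies

$$f+\tfrac34\theta\omega\le\psi:=\phi_{k-1}+\tfrac78\eta_{k-1}+3z^2/\theta. \tag{6}$$

Now let $R$ have level $k$. For each integer $0\le j<1/\delta$, form two boxes. The box $R_1$ has the first half of the rows and the interval $[a,a+(j+1)\delta w]$. The box $R_2$ has the second half and the interval $[a+j\delta w,b]$. Let $\bar x^j$ be the concatenation of their chords. Except with probability $n^{-40}$, (6) holds in all these boxes and $f_R(\bar x^j)\le z\sqrt{\omega_R(\bar x^j)}$ for all $j$.

Given a path $x$, choose $j$ so that $s=(x_{r+h/2}-a)/w$ lies in $[j\delta,(j+1)\delta]$. Write $\tau=|s-\frac12|$ and $\lambda_l=\sqrt{|R_l|/|R|}\le\frac34$. Then $\omega_R(\bar x^j)\le\tau+\delta$, and

$$f_R(x)=f_R(\bar x^j)+\sum_{l=1}^2\lambda_lf_{R_l}(x),\qquad\omega_R(x)\le\tau+\delta+\sum_{l=1}^2\lambda_l^2\,\omega_{R_l}(x).$$

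Consequently,

$$f_R+\theta\omega_R\le(\lambda_1+\lambda_2)\psi+z\sqrt{\tau+\delta}+\theta(\tau+\delta).$$

We have $\sqrt{s/2}+\sqrt{(1-s)/2}\le1-\tau^2/2$, so $\lambda_1+\lambda_2\le1-\tau^2/2+2\sqrt\delta$. Using $\psi\le n$ and $z\sqrt\tau\le\theta\tau+z^2/(4\theta)$, we obtain

$$f_R+\theta(\omega_R+\tau)\le\psi-\frac{\phi_{k-1}\tau^2}2+3\theta\tau+\frac{z^2}\theta\le\phi_k+\frac78\eta_{k-1}+\frac{4z^2}\theta+\frac{5\theta^2}{\phi_{k-1}}.$$

Since $\frac78\eta_{k-1}\le0.95\,\eta_k$, Lemma 6 completes the induction when $C_1$ is large.

For (ii), let $V=\phi_k+\eta_k-\max f$. Its mean is $\eta_k$. By (i), Cauchy–Schwarz and $\operatorname{Var}\max f\le1$, its negative part has mean at most $n^{-20}$. Hence $\mathbb P(V>6\eta_k)\le1/4$.

With probability above $1/2$, a maximizer therefore has $f\ge\phi_k-5\eta_k$ and, by (i), $\omega\le6\eta_k/\theta$. So the maximum of $f$ over $\{\omega\le6\eta_k/\theta\}$ has median at least $\phi_k-5\eta_k$. Now apply (T1), noting that $z\sqrt{6\eta_k/\theta}\le\eta_k$. ∎

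We need these bounds in all boxes around a point. Put $m=\lceil\log_2n\rceil$. Suppose $k\ge m$ and the path $x$ ends at $b$, and set $x_r=a$. Split the rows into $2^m$ equal blocks $(r',s']$. Write the corresponding widths $x_{s'}-x_{r'}$ as $\pi_1w,\dots,\pi_{2^m}w$. The *imbalance* of $x$ is

$$\beta_R(x)=\sum_l|\pi_l-2^{-m}|.$$

**Lemma 8.** *For each point $P=(i,p)$ there is an event $\mathcal A_P$ of probability at least $1/2$ with the following property. In every dyadic box containing $P$, of level $k\le n$ and width $1\le w\le2^n$:*

*(G1) Every path has $f+\theta(\omega+\tau)\le\phi_k+2\eta_k$.*

*(G2) Some path has $f\ge\phi_k-7\eta_k$ and $\omega\le7\eta_k/\theta$.*

*(G3) If $k\ge m$, every path ending at $b$ has $f\le\phi_{k-m}+2\eta_{k-m}+mz\sqrt\beta$.*

*Proof.* Extend the $B_i$ to two-sided Brownian motions. Let $S(I,a,b)$ be the sum of the $B_i$ along the chord of $I\times[a,b]$.

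For each $0\le k,j\le n$, take the grid of mesh $\delta2^j$ in $[p-2^{j+1},p+2^{j+1}]$. Let $I$ range over the level-$k$ dyadic block containing row $i$ and its dyadic sub-blocks down to depth $m$. There are at most $4n$ such blocks. The event $\mathcal A_P$ requires:

1. Both conclusions of Lemma 7 hold in every box with rows $I$ and grid endpoints.
2. For grid points $a\le s\le b$ and the halves $I_1,I_2$ of $I$,
$$|S(I_1,a,s)+S(I_2,s,b)-S(I,a,b)|\le z\sqrt{|I|\,|s-(a+b)/2|}.$$
3. Moving grid endpoints by at most $\delta2^j$ changes $S(I,a,b)$ by at most $n^{-4}\sqrt{2^{k+j}}$.

The variable in condition 2 is Gaussian with variance $|I|\,|s-(a+b)/2|/2$. In condition 3, the increments of $S$ have variance at most $|I|$ times the larger endpoint displacement. Dudley's entropy bound [18] gives an expected maximal change of $O(n^{-5}\sqrt{2^{k+j}})$, and (T1) applies. Thus each of the $O(n^{33})$ conditions fails with probability $O(n^{-40})$.

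Given $R$, choose $j$ with $2^{j-1}<w\le2^j$. Round its endpoints outward for (G1) and inward for (G2). This changes $\omega$ and $\tau$ by $O(\delta)$, and the bounds on $f$ by $O(n^{-4})$. Both claims follow from (5).

For (G3), let each sub-block $(r',s']$ carry the box $R'=(r',s']\times[x_{r'},x_{s'}]$. Write $R_1',R_2'$ for the boxes carried by its halves, and $w_1',w_2'$ for their widths. Telescoping gives

$$\sqrt{|R|}f_R(x)=\sum_{\text{depth}=m}\Big(\sum_{r'<l\le s'}B_l(x_l)-S(R')\Big)+\sum_{\text{depth}<m}\big(S(R_1')+S(R_2')-S(R')\big).$$

Rounding to the grid, outward in the first sum, costs $O(n^{-4}\sqrt{|R|})$ per term. Apart from this error, each term of the first sum is at most $(\phi_{k-m}+\eta_{k-m})\sqrt{|R'|}$, and $\sum\sqrt{|R'|}\le\sqrt{|R|}$.

Each term of the second sum is at most $z\sqrt{(s'-r')|w_1'-w_2'|}$. At a fixed depth, $\sum|w_1'-w_2'|\le\beta w$. By Cauchy–Schwarz, that depth contributes at most $z\sqrt{\beta|R|}$. The total rounding error is below $\eta_{k-m}\sqrt{|R|}$. ∎

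### 4.4 The Longest Gap

Let the walks be as in Lemma 5(b), and let $H=2^\kappa\le2^n$. Call an integer sequence $0\le x_0\le\dots\le x_H\le2^n$ *nearly optimal* if the following holds for each dyadic block $(r,s]\subseteq(0,H]$: the sum $\sum_{r<i\le s}X_i(x_i)$ is within 1 of the maximum over integer paths in $(r,s]\times[x_r,x_s]$.

**Theorem 9.** *With probability at least $1-2^{-n}$, every nearly optimal sequence, with mean gap $g=(x_H-x_0)/H$, satisfies:*

*(a) Its longest gap is at most $\max(g,n)\exp(C\sqrt n\,\Lambda^{1/3})$.*

*(b) If $\kappa\ge n/10$ and $g\ge n$, its longest gap is at least $g\exp(c\sqrt n/\Lambda^2)$.*

*Proof.* Use the coupling of Lemma 5(b). Apply (T1) with $r=4\sqrt n$ to $\mathcal A_P$ for each of the at most $2^{2n+1}$ integer points $P$. With the stated probability, the coupling bound holds and every $P$ admits a decomposition

$$B_i(y)=B_i^\circ(y)+\int_0^y\zeta_i,\qquad B^\circ\in\mathcal A_P,\qquad\|\zeta\|_2\le4\sqrt n .$$

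The rest of the proof is deterministic.

**An estimate along nested boxes.** Fix a nearly optimal $x$ and a row $i$, and take $P=(i,x_i)$. Let $R_k=(r,s]\times[x_r,x_s]$, where $(r,s]$ is the level-$k$ dyadic block containing $i$. Let $g_k$ be its mean gap. Write $\omega_k,\tau_k,\beta_k$ for the values at $x$ in this box, and $f_k^\circ$ for $f_{R_k}$ computed from $B^\circ$.

Call $k$ *regular* if $k\ge\sqrt n$ and $g_k\ge n$. At a regular level, compare $x$ with the path $x^*$ that (G2) provides for $B^\circ$. Near optimality and Lemma 5(b) give

$$f_{R_k}(x)\ge f_{R_k}(x^*)-C\log(ng_k)/\sqrt{g_k}-2/n\ge f_{R_k}(x^*)-\eta_k .$$

Let $U_k$ be the region between $x$ and $x^*$, and put $e_k=|R_k|^{-1/2}\int_{U_k}|\zeta|$. Then

$$f_k^\circ(x)\ge\phi_k-8\eta_k-e_k. \tag{7}$$

We have $|U_k|\le(\omega_k+7\eta_k/\theta)|R_k|$, and $|R_l|\ge2^{l-k}|R_k|$ for $l\ge k$. Over any set of regular levels, therefore,

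$$\Big\|\sum_k\frac{\mathbf 1_{U_k}}{\sqrt{|R_k|}}\Big\|_2^2\le2\sum_{k\le l}\frac{|U_k|}{\sqrt{|R_k||R_l|}}\le7\sum_k\Big(\omega_k+\frac{7\eta_k}\theta\Big).$$

By Cauchy–Schwarz,

$$\sum_ke_k\le\Big(112\,n\sum_k(\omega_k+7\eta_k/\theta)\Big)^{1/2}. \tag{8}$$

Thus the cost of treating all points $P$ at once is shared among the scales.

**Proof of (a).** Let $i$ be the row of the longest gap. The right side of (8) is at most $\theta\sum\omega_k+7\sum\eta_k+28n/\theta$. Combine (7) with (G1), and sum over the regular levels. The $\omega_k$ terms cancel, and (5) gives

$$\sum_k\tau_k\le\frac{17}\theta\sum_k\eta_k+\frac{28n}{\theta^2}\le C\sqrt n\,\Lambda^{1/3}.$$

Put $k_0=\lceil\sqrt n\rceil$. The claim is immediate if $\kappa\le k_0$. Otherwise, the longest gap is at most $2^{k_0}g_{k_0}$, and we may assume $g_{k_0}\ge n$.

Let $k_1$ be the least level above $k_0$ with $g_{k_1}<n$, or $\kappa$ if there is none. All levels strictly between $k_0$ and $k_1$ are regular. Since $g_{k-1}\le(1+2\tau_k)g_k\le2g_k$, we get $g_{k_0}\le2\max(g,n)\exp(2\sum\tau_k)$. This proves (a).

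**Proof of (b).** Start with the whole box. Split its rows into $2^m$ equal blocks and pass to the widest. Repeat while the new level is at least $\sqrt n$. Take $i$ in the last block, and let $\mathcal S$ be the set of levels at which a split was made.

The mean gap never decreases, so these levels are regular. For $k\in\mathcal S$,

$$g_{k-m}\ge(1+\beta_k/2)\,g_k\ge e^{\beta_k/4}g_k,\qquad\omega_k\le\beta_k+2^{-m}. \tag{9}$$

The first bound uses $\beta=2\sum_l(\pi_l-2^{-m})^+\le2$. For the second, the path is within $\beta w$ of the chord at the block boundaries. By monotonicity, it gains at most $2^{-m}w$ more inside a block.

Now (7) and (G3) give

$$\phi_k-\phi_{k-m}\le10\eta_{k-m}+mz\sqrt{\beta_k}+e_k .$$

Sum over $\mathcal S$, and put $\mathcal B=\sum_{k\in\mathcal S}\beta_k$. By Lemma 6, the left side telescopes to at least $cn^{3/4}$. The three sums on the right are bounded as follows.

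- The levels are $m$ apart and $\eta_k$ decreases. So (5) gives $\sum\eta_{k-m}=O(n^{3/4}\Lambda^{-1/3})$.
- Since $|\mathcal S|\le n/m$, we have $mz\sum\sqrt{\beta_k}\le C\Lambda\sqrt{n\mathcal B}$.
- By (8), (9) and the first bound, $\sum e_k\le C\sqrt{n\mathcal B}+o(n^{3/4})$.

It follows that $\mathcal B\ge c\sqrt n/\Lambda^2$. By (9), the last block has mean gap at least $ge^{\mathcal B/4}$. ∎

### 4.5 Lower Bound on the Deflection Rate

*Proof of Theorem 1(a).* Work in stationarity, and set

$$n=\lceil\log_2(1/\varepsilon)\rceil,\qquad \kappa=\lceil n/10\rceil,\qquad H=2^\kappa,\qquad G=n^2K^2,\qquad W=4GH.$$

Then $W\le Cn^2\varepsilon^{-0.6}$ and $\varepsilon WH=o(1)$. If $L\le W$, item 3 of Lemma 3 gives $u\ge\varepsilon^{-1/3}$, which suffices.

Assume $L>W$. The arrivals in rows $1,\dots,H$ and positions $0,\dots,W$ are then independent. Two events in this window have probability $1-o(1)$.

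First, the sink never idles, since the expected number of idle steps is $o(1)$.

Second, every $G$ consecutive positions of a row include a time at which the buffer is full. Indeed, by the Berry–Esseen theorem, a block of $CK^2$ steps has $\sum\xi_t\ge K$ with probability at least $1/4$. The buffer must fill during such a block. So the event fails with probability at most $WHe^{-cn^2}$.

On these events, the first $H$ gaps of the trace are at most $G$. By Lemma 4, the trace is optimal for the $X_i$ in each of its boxes. Since $\varepsilon WH=o(1)$, it is nearly optimal for the normalized walks $(X_i(y)-\varepsilon y)/\sigma$. Extend these walks by independent increments and apply Theorem 9(b). With probability $1-o(1)$,

$$x_H\le w:=\bar gH,\qquad\text{where }\ \bar g=\big\lceil\max\{n,\;Ge^{-c\sqrt n/\Lambda^2}\}\big\rceil\le G.$$

Let $\Gamma(y)$ be the maximum of $\sum_{i\le H}X_i(x_i')$ over integer paths in $[0,y]$. The equality case of Lemma 4 gives $\Gamma(w)\ge\sum_iJ_i(0)$. The inequality gives $\Gamma(4w)\le\sum_iJ_i(0)+D_{H+1}(4w)$. Hence

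$$D_{H+1}(4w)\ge\Gamma(4w)-\Gamma(w).$$

By Lemma 5(b), Lemma 6 and (T1), $\Gamma(y)/(\sigma\phi_\kappa\sqrt{yH})\to1$ in probability for $y=w$ and $y=4w$. The left side is nonnegative and has mean $4wu$. Thus $4wu\ge c\phi_\kappa\sqrt{wH}$, and

$$u\ge\frac{cn^{3/4}}{\sqrt{\bar g}}\ge c\min\Big\{n^{1/4},\ \frac{e^{c\sqrt n/\Lambda^2}}{n^{1/4}K}\Big\}.$$

Decreasing $c$ absorbs the polynomial factor in the second term. ∎

### 4.6 Upper Bound on the Deflection Rate

We construct a reference system at utilization exactly one that rarely idles for many laps. We then compare it with the stationary system, using the standard coupling of attractive particle systems [21].

*Proof of Theorem 1(b).* Set

$$n=\lceil10\log_2(1/\varepsilon)\rceil,\qquad q=\lfloor Ke^{-C_2\sqrt n\Lambda^{1/3}}\rfloor,\qquad W=\lfloor\varepsilon^{-5}\rfloor\le L,$$

where $C_2$ is a large constant. Taking the constant in $K_+$ large enough ensures $q\ge1$. By Lemma 3, we can choose $M=\lceil C\nu/\varepsilon\rceil$ with $\mathbb E(d_t-M)^+\le\varepsilon$. Put $T=\lceil2M/\varepsilon\rceil$, so that $Tq\le Cn\varepsilon^{-9/4}$.

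**The reference system.** Let $\chi_t$ be independent Bernoulli($\varepsilon$) variables. The reference system, marked by primes, receives $A_t+\chi_t$ new packets for $t\ge1$. Thus $\mathbb E\xi_t'=0$. Initially $Z_0'=K$, and $d_s'=\mathbf 1\{q\text{ divides }s\}$ for $-L<s\le0$. We claim that

$$\mathbb P(\iota'_t=1)\le\varepsilon^9\qquad\text{for }1\le t\le TL. \tag{10}$$

Let $(\tilde J,\tilde d)$ solve (2) with the same arrivals and initial data, but without the cap $K$. This system never idles. Induction gives $\tilde J\ge J'$ and $\tilde d\le d'$. Therefore, $\iota_t'=1$ implies $\tilde J_t>K$.

For times $s\le0$, set $\xi_s'=\tilde J_s=0$ and extend $\tilde d$ with period $L$. The recursion then holds at all times, and every trace is finite.

Fix $t\in((j-1)L,jL]$ with $j\le T$, and consider its trace in the uncapped system. Row $j+1$ lies at nonpositive times, where consecutive deflections are at most $q$ apart. Lemma 4 gives

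$$x_j/q-1\le\sum_{i\le j}X_i(x_i). \tag{11}$$

Put $v=1/(4jq)$. By the exponential maximal inequality, $X_i(y)\le v(y+W)$ for all $i\le j$ and $y\ge0$, except with probability $je^{-cv^2W}\le2^{-n}$. This step needs no independence between rows. On that event, (11) gives $x_j\le W$.

On $[0,W]$, the rows are independent. Lemma 5(a) and (11) now give $x_j/q-1\le n^3\sqrt{jx_j}$, so

$$x_j\le4n^6q^2j .$$

If $j\ge2$, let $H\ge j/2$ be the largest power of two below $j$. The first $H$ rows have i.i.d. increments on $[0,W]$. The trace is optimal there and has mean gap at most $8n^6q^2$. Theorem 9(a), applied to the normalized walks, yields

$$x_1\le8n^6q^2e^{C\sqrt n\Lambda^{1/3}}.$$

For $j=1$, this already follows from the bound on $x_j$. Lemmas 4 and 5(a), applied to the first row, give

$$\tilde J_t\le X_1(x_1)\le n^3\sqrt{x_1}\le K$$

when $C_2$ is large. The exceptional probabilities total $O(2^{-n})$, which proves (10).

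By (3) and (10), $\mathbb EN'_{jL}\le K+\lceil L/q\rceil+TL\varepsilon^9\le2L/q$ for $0\le j\le T$. Hence

$$\frac1{TL}\sum_{t=1}^{TL}\mathbb Ed'_{t-L}\le\frac2q. \tag{12}$$

**Comparison with the stationary system.** Run the stationary system with the same $A_t$. Its excess over the reference system is

$$\Phi_t=(Z_t-Z_t')^++\sum_{t-L<s\le t}(d_s-d_s')^+,\qquad\text{with }\ \mathbb E\Phi_0\le uL.$$

In (1), both $Z_t$ and $d_t$ are nondecreasing functions of $Y_t$, and their sum is $Y_t^+$. Therefore,

$$(Z_t-Z'_t)^++(d_t-d'_t)^+\le(Y_t-Y_t')^+\le(Z_{t-1}-Z_{t-1}')^++(d_{t-L}-d_{t-L}'-\chi_t)^+.$$

It follows that $\Phi_t\le\Phi_{t-1}-\chi_t\mathbf 1\{d_{t-L}>d'_{t-L}\}$. Since $\chi_t$ is independent of the past,

$$\varepsilon\sum_{t=1}^{TL}\mathbb P(d_{t-L}>d'_{t-L})\le uL. \tag{13}$$

Finally, $d_s\le d_s'+M\mathbf 1\{d_s>d_s'\}+(d_s-M)^+$. Averaging and using (12) and (13), we obtain

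$$u\le\frac2q+\frac{Mu}{\varepsilon T}+\varepsilon\le\frac2q+\frac u2+\varepsilon .$$

The rate $u$ is finite by Lemma 3. Thus $u\le6/q\le K_+/K$. ∎

*Proof of Corollary 2.* Under the first pair of conditions, Theorem 1(a) or item 3 of Lemma 3 gives $u\to\infty$.

For the second claim, suppose first that $L\ge\varepsilon^{-5}$. Apply Theorem 1(b) to the buffer size $\min(K,\lfloor\varepsilon^{-1/4}\rfloor)$, and use monotonicity in $K$. Otherwise, $L<\varepsilon^{-5}\le K$, and item 4 of Lemma 3 applies. In both cases $u\to0$. ∎

## 5 Analytical Evaluation

This section compares the results with the independence approximation. Replace the returning packets by an independent compound Poisson stream of rate $\hat u$, whose batch law is fixed and has finite variance. Choose $\hat u$ so that the stationary overflow rate also equals $\hat u$.

**Proposition 10.** *If $K\ge C\nu$, every such fixed point satisfies $\hat u\le\varepsilon+C\nu/K$. Here $C$ also depends on the batch law.*

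*Proof.* Flow balance makes the idle probability equal to $\varepsilon$. Suppose $\hat u>\varepsilon$, and put $v=\min(\hat u-\varepsilon,1)$. Thinning the returning stream to rate $\varepsilon+v$ can only increase idling.

The free space is then dominated by a reflected walk. Its steps have mean $-v$ and bounded variance, and they are at most one. The exponential maximal inequality gives $\varepsilon\le e^{-cvK}$. Hence $v\le\nu/(cK)<1$. ∎

The table compares the two answers as $\varepsilon\to0$, for $L\ge\varepsilon^{-5}$.

| Buffer size | Independence approximation | Fixed-latency loop |
|---|---|---|
| $\nu\ll K\le\exp(\nu^{1/2-\gamma})$ | $p_d\to0$ | $p_d\to1$ |
| $K\ge\exp(\nu^{1/2+\gamma})$ | $p_d\to0$ | $p_d\to0$ |

Equivalently, fix a target $p_d\in(0,1)$ and allow any loop latency. The approximation predicts that a buffer of size $K$ supports utilization $1-e^{-\Omega(K)}$. The true limit is $1-\exp(-(\log K)^{2+o(1)})$. These statements are asymptotic, and we make no numerical claim for the sizes of current chips.

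## 6 Conclusions

Latency models for NoCs with deflection routing depend on a deflection probability that is taken from simulation. This paper derived its heavy-traffic behavior for a single sink without link contention. On long loops, the probability passes from one to zero at buffer size $\exp((\log 1/\varepsilon)^{1/2+o(1)})$. No choice of loop latency lowers this threshold, and the independence approximation misses it by more than any power of $\log(1/\varepsilon)$.

Three questions remain open. The upper bound is not proved for loop latencies between $1/\varepsilon$ and $\varepsilon^{-5}$. The logarithms of $K_-$ and $K_+$ differ by a power of $\log\log(1/\varepsilon)$. Finally, the analysis does not cover several sinks sharing links under priority arbitration.
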